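# Short Convergence Proofs for the Gauss-Seidel Procedure for Finite-State Markov Games

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Short proofs are given for Kushner's convergence results on Gauss-Seidel value iteration in finite-state zero-sum games with compact control sets and continuous data. They cover discounted costs, a boundary that is reached under all controls, optional stopping with positive running costs, and ergodic costs under a Doeblin condition on the Gauss-Seidel transition matrices. In each case the convergence is geometric, and its proof uses no saddle points. The ergodic result needs a correction: a two-state example shows that the limit need not be the value of the game. A modified procedure is shown to converge to the value under the Isaacs condition and a Doeblin condition on the original chain alone.**

Key words. Markov games, value iteration, Gauss-Seidel procedure, contraction mappings

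## I. Introduction

This note concerns a zero-sum game in which two players control a Markov chain on the states $1,\dots,N$. Shapley [11] proved that value iteration converges when costs are discounted. Kushner [6] treated the Gauss-Seidel form, in which each new component is used as soon as it has been computed, for discounted, stopping and ergodic problems. He rewrites a sweep through the states as one step of a game with new transition probabilities and costs. He then selects saddle points at each step and bounds the errors on both sides by products of matrices.

We compare the sweeps from two arbitrary vectors instead. The discounted theorem follows from a single inequality, with no induction over the states. The modified transition matrix is needed only in the ergodic case, where it is part of the hypothesis. Each proof also gives the existence and uniqueness of the fixed point.

In state $i$, the minimizer (player 1) chooses $u_i$ and the maximizer (player 2) chooses $v_i$, each from a nonempty compact set. The transition probabilities $p_{ij}(u_i,v_i)$ and costs $k_i(u_i,v_i)$ are continuous. For feedback controls $u=\{u_i\}$, $v=\{v_i\}$, they form a matrix $P(u,v)$ and a vector $K(u,v)$. The discount factor $\rho\in(0,1]$ is absorbed into $P$, so its row sums are at most $\rho$. We write $\mathbf e$ for the vector of ones and $\|\cdot\|$ for the maximum norm. Vector and matrix inequalities are entrywise. Set

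$$T_i x=\operatorname{val}\Big[\sum_j p_{ij}x_j+k_i\Big],\qquad \operatorname{val}f=\sup_{v_i}\inf_{u_i}f(u_i,v_i). \tag{1.1}$$

The operation val is monotone, and $\operatorname{val}(af+b)=a\operatorname{val}f+b$ for constants $a\ge0$ and $b$. Hence, for continuous $f,g$,

$$\operatorname{val}f-\operatorname{val}g\le\max_{u_i,v_i}(f-g). \tag{1.2}$$

As in [6], we assume the Isaacs condition, that the sup and inf defining $T_ix$ can be interchanged for every $x$. It is used only to identify solutions of the dynamic programming equations with values of the game. Finite control sets are covered by taking the mixed actions as the controls.

For the ergodic problem, the Doeblin condition of [6] asks for $\epsilon>0$, an integer $m\ge1$ and a state $j_0$ such that

$$\big[P(u^m,v^m)\cdots P(u^1,v^1)\big]_{ij_0}\ge\epsilon\quad\text{for all } i \text{ and all controls.} \tag{1.3}$$

The only result that we quote is Banach's theorem: *if some power of a self-map of a nonempty complete metric space is a contraction, then the map has exactly one fixed point, and every orbit converges to it geometrically.*

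Section II treats the discounted and stopping problems, and Section III the ergodic problem. One assertion of [6] cannot be proved, because it is false. The iteration in its Theorem 3.2 converges, but not in general to the value. We prove the convergence, identify the limit, and correct the procedure.

The closest earlier arguments are the following.

- *Discounted costs.* The shortest proof for nonlinear maps that we know of shows, by induction over the coordinates, that a Gauss-Seidel sweep inherits a maximum norm contraction [4, Section 3.1]. Our saving here is modest. We remove the induction by looking at the largest new error, a device familiar for diagonally dominant linear systems. Related iterations for discounted games appear in [13].
- *Stopping.* For an absorbing boundary, the usual proof first solves an auxiliary control problem to construct a weighted norm [7], [1, Theorem 3]. Optional stopping falls under the theory of shortest path games [7], [15], which rests on the corresponding one-player theory. We need neither. Our argument for optional stopping uses the scaling idea behind Thompson's metric [12].
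- *Ergodic costs.* We retain the span estimate of White [14], which underlies [6], but use it as a contraction, as in [8, Section 8.5]. Jacobi methods for ergodic games were studied in [5]. The bound (1.2) is standard; see, for example, [1, Lemma 1].
- *The correction.* We use Schweitzer's transformation [10], with weights suggested by Saul'yev's scheme for the heat equation [9]. A different Gauss-Seidel method for one player, with a separate iteration for the average cost, is due to Bertsekas [3]; see [2] for a risk-sensitive version. The reduction of ergodic games to discounted ones in [1] requires bounds on hitting times to be computed first.

## II. The Discounted Cost Problem and Its Extensions

The cost under $u,v$ is $C(u,v)=\sum_{n\ge0}P(u,v)^nK(u,v)$, and the dynamic programming equation is

$$\bar C=T\bar C. \tag{2.1}$$

A Gauss-Seidel sweep $x'=Gx$ updates one state at a time:

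$$x'_i=T_i(x'_1,\dots,x'_{i-1},x_i,\dots,x_N),\qquad i=1,\dots,N. \tag{2.2}$$

The procedure is $C^{n+1}=GC^n$. Throughout this section, the order of the states may change from sweep to sweep. A sweep fixes $x$ exactly when none of its updates changes $x$. Thus, for every order, the fixed points of $G$ are the solutions of (2.1). The standard verification that the solution is the value is given at the end of the section.

**Theorem 2.1.** *Let $\rho<1$. Then* (2.1) *has a unique solution, and $\|C^n-\bar C\|\le\rho^n\|C^0-\bar C\|$ for every $C^0$.*

**Proof.** Every argument of $T_i$ in (2.2) is a component of $Gx$ or of $x$. So (1.2) gives

$$\|Gx-Gy\|\le\rho\max\big\{\|Gx-Gy\|,\ \|x-y\|\big\}. \tag{2.3}$$

Since $\rho<1$, the first term in the braces cannot exceed the second. Hence every sweep is a contraction with modulus $\rho$, and all the sweeps have the same fixed point. ■

**Stopping at a boundary.** Now allow $\rho=1$. Let the game end at a cost-free absorbing state, which is omitted from $P$. The mean absorption time is assumed to be bounded in [6], and this implies the hypothesis of the next theorem.

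**Theorem 2.2.** *Suppose that $P(u,v)^n\to0$ for each pair of feedback controls. Then* (2.1) *has a unique solution, and $C^n\to\bar C$ geometrically for every $C^0$.*

**Proof.** By (1.2), each single update is nonexpansive, and so is each sweep. Let $a_i^n$ be the Lipschitz constant of the map $C^0\mapsto C_i^n$, maximized over the orders of the $n$ sweeps. An additional sweep at the start cannot increase this constant, so $a^n$ decreases to some $a\ge0$. Applying (1.2) to (2.2) and using $a^{n+1}\le a^n$, we get

$$a_i^{n+1}\le\max_{u_i,v_i}\sum_jp_{ij}a_j^n .$$

Let $n\to\infty$ and choose a maximizer in each row. For the resulting pair $u,v$,

$$a\le P(u,v)a\le\dots\le P(u,v)^na\to0.$$

Thus $a=0$, and for some $r$ every product of $r$ sweeps has Lipschitz constant at most $1/2$. Banach's theorem, for one fixed order, gives $\bar C$. Since all sweeps fix $\bar C$, any $r$ successive sweeps at least halve the error. ■

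**Optional stopping.** Keep $\rho\le1$, with or without a boundary. Adjoin an isolated point *stop* to each control set. If either player uses it in state $i$, then row $i$ of $P$ is zero. The cost $k_i$ is then $g_1(i)$ if player 1 stops, and $g_2(i)$ if only player 2 does, where $g_2\le g_1$. Consequently $g_2(i)\le T_ix\le g_1(i)$ for all $x$. The next proof shows that positive costs discount the *relative* error, so that the argument for Theorem 2.1 applies again.

**Theorem 2.3.** *In the optional stopping problem, let $k_i\ge\kappa>0$ whenever neither player stops. Then* (2.1) *has a unique solution, and $C^n\to\bar C$ geometrically for every $C^0$.*

**Proof.** The change of variable $x\mapsto x+s\mathbf e$, $s\ge0$, replaces $k_i$ by $k_i+s(1-\sum_jp_{ij})$. This raises the stopping costs by $s$ and lowers no cost. We may therefore suppose that all costs are at least $\kappa$. Then $T$ and $G$ take values in $B=[\kappa,b]^N$, where $b=\max_ig_1(i)$. For $x,y\in B$, put

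$$\delta(x,y)=\max_i\frac{|x_i-y_i|}{\max\{x_i,y_i\}},\qquad \beta=1-\kappa/b<1.$$

With $t=\delta(x,y)<1$ we have $y\ge(1-t)x$. Hence $Py+K\ge(1-t)(Px+K)+t\kappa\mathbf e$ for all controls. Taking val gives

$$T_ix-T_iy\le t\,(T_ix-\kappa)\le\beta t\,T_ix .$$

By symmetry, $\delta(Tx,Ty)\le\beta\delta(x,y)$. So (2.3) holds with $\delta$ and $\beta$ in place of the norm and $\rho$, and every sweep satisfies $\delta(Gx,Gy)\le\beta\delta(x,y)$. Since $\kappa\,\delta(x,y)\le\|x-y\|\le b\,\delta(x,y)$, all sufficiently long products of sweeps have Lipschitz constant at most $1/2$ on $B$. Conclude as in Theorem 2.2. ■

**The solution is the value.** The Isaacs condition and compactness give $\bar u,\bar v$ such that, for all $u,v$,

$$P(\bar u,v)\bar C+K(\bar u,v)\le\bar C\le P(u,\bar v)\bar C+K(u,\bar v).$$

Iterating these inequalities gives $C_i(\bar u,v)\le\bar C_i\le C_i(u,\bar v)$, provided that the bounded remainders $(P^n\bar C)_i$ tend to zero. This can fail only in Theorem 2.3, when play from $i$ lasts forever with positive probability. The cost is then $+\infty$, which is impossible for the left inequality and harmless for the right one.

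## III. The Ergodic Cost Problem

In this section each $P(u,v)$ is stochastic, the order of the states is fixed, and the criterion is the long-run average cost per step. The dynamic programming equation, with a normalization, is

$$\bar w+\bar\gamma\mathbf e=T\bar w,\qquad \bar w_{j_0}=0. \tag{3.1}$$

If it holds, then $\bar\gamma$ is the value. Indeed, iterating the saddle point inequalities as above shows that the $n$-step cost is at most $n\bar\gamma+2\|\bar w\|$ under $(\bar u,v)$, and at least $n\bar\gamma-2\|\bar w\|$ under $(u,\bar v)$.

Both ergodic procedures of [6] start from an arbitrary $W^0$ and have the form

$$w^n=W^n-W^n_{j_0}\mathbf e,\qquad W^{n+1}=Fw^n. \tag{3.2}$$

Theorems 3.1 and 3.2 of [6] assert that $w^n$ tends to the value. Since $w^n_{j_0}=0$, we read this as the assertion that $w^n$ converges and $W^n_{j_0}\to\bar\gamma$.

**The Jacobi procedure.** Here $F=T$. We use only two properties of this map:

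(a) $F(x+s\mathbf e)=Fx+s\mathbf e$ for every real $s$.

(b) For all $x,y$, we have $Fx-Fy\le R(x-y)$ for some $R$ in a fixed family of stochastic matrices. In every product of $m$ members of the family, all entries of column $j_0$ are at least $\epsilon$.

Property (a) is immediate. Under (1.3), property (b) follows from (1.2) with $R=P(u,v)$, on choosing a maximizer in each row.

**Theorem 3.1.** *Assume* (1.3), *and let $F=T$. Then* (3.1) *has a unique solution, and $w^n\to\bar w$ and $W^n_{j_0}\to\bar\gamma$ geometrically.*

**Proof.** On $X=\{x:x_{j_0}=0\}$, the span $\operatorname{sp}x=\max_ix_i-\min_ix_i$ is a norm. For $x,y\in X$, using (b) $m$ times gives

$$F^mx-F^my\le R_m\cdots R_1(x-y)\le(1-\epsilon)\max_i(x_i-y_i)\,\mathbf e,$$

because each row of the product puts mass at least $\epsilon$ on a zero component. Exchanging $x$ and $y$ gives the matching lower bound, so

$$\operatorname{sp}(F^mx-F^my)\le(1-\epsilon)\operatorname{sp}(x-y).$$

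By (a), $w^m$ differs from $F^mw^0$ by a constant vector. Thus $w^0\mapsto w^m$ is a contraction of $X$. By Banach's theorem, $w^n$ converges geometrically to the unique $w\in X$ such that $Fw=w+\lambda\mathbf e$ for some $\lambda$. By (b), $F$ is nonexpansive, so $W^n\to w+\lambda\mathbf e$ geometrically as well. For $F=T$, the equation for $(w,\lambda)$ is (3.1). ■

**The Gauss-Seidel procedure.** Now take $F=G$, so that (3.2) is the iteration (3.8) of [6]. Write $P=L+U$, where $L$ is the part strictly below the diagonal, and put

$$Q=(I-L)^{-1}U,\qquad l_i=\sum_{j<i}p_{ij}.$$

All of these depend on the controls. Since $(I-L)^{-1}=I+L+\dots+L^{N-1}\ge0$ and $U\mathbf e=(I-L)\mathbf e$, the matrix $Q$ is stochastic. It is the matrix $Q$ of [6], and the additional hypothesis made there is that, for some $\epsilon>0$, $m$ and $j_0$,

$$\big[Q(u^m,v^m)\cdots Q(u^1,v^1)\big]_{ij_0}\ge\epsilon\quad\text{for all } i \text{ and all controls.} \tag{3.3}$$

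**Theorem 3.2.** *Assume* (3.3), *and let $F=G$. Then $(w^n,W^n_{j_0})$ converges geometrically to the unique $(w,\lambda)$ with $w_{j_0}=0$ and*

$$\operatorname{val}\big[(Pw)_i-w_i+k_i-\lambda(1-l_i)\big]=0,\qquad i\le N. \tag{3.4}$$

**Proof.** Each single update has property (a), so $G$ does too. Apply (1.2) to (2.2) and choose a maximizer in each row. For these controls,

$$Gx-Gy\le L(Gx-Gy)+U(x-y).$$

As $(I-L)^{-1}\ge0$, we get $Gx-Gy\le Q(x-y)$, which is (b). The preceding proof now applies, and $Gw=w+\lambda\mathbf e$ is (3.4) written in vector form. ■

**Discussion of the limit.** Equation (3.4) differs from (3.1) by the factor $1-l_i$. The constant $\lambda$ is charged only on transitions to states $j\ge i$, so it measures the cost per sweep rather than per step.

For example, take $N=2$, a single control for each player, $p_{ij}=1/2$, $k_i=1$ and $j_0=1$. Every step costs one, so $\bar\gamma=1$ and $\bar w=0$. The rows of $Q$ are $(1/2,1/2)$ and $(1/4,3/4)$, so (1.3) and (3.3) both hold with $m=1$. If $w^n=(0,s)$, then

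$$W^{n+1}=\Big(1+\frac s2,\ \frac32+\frac{3s}4\Big),\qquad w^{n+1}=\Big(0,\ \frac12+\frac s4\Big).$$

Therefore $w^n\to(0,2/3)$ and $W^n\to(4/3,2)$. No component of either sequence tends to the value, contrary to [6, Theorem 3.2].

**A corrected procedure.** The unwanted factor can be removed by adding self-transitions. Fix any $c>1$, and define

$$d_i=c+l_i,\qquad D=\operatorname{diag}(d_i),\qquad P^*=I+D^{-1}(P-I),\qquad K^*=D^{-1}K.$$

The matrix $P^*$ is stochastic, and row $i$ of the new data is a continuous function of $(u_i,v_i)$ alone. Stars will mark the other quantities formed from these data.

**Theorem 3.3.** *Assume* (1.3) *for the original game, and let $F=G^*$ be the sweep for $(P^*,K^*)$. Then $w^n\to\bar w$ and $cW^n_{j_0}\to\bar\gamma$ geometrically.*

**Proof.** Put $\theta=1-1/c$. Since $U^*\ge\theta I$ and $d_i\le c+1$,

$$Q^*\ge U^*+L^*U^*\ge\theta P^*\ge\frac{\theta}{c+1}P .$$

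Thus (1.3) implies (3.3) for $Q^*$, with a smaller $\epsilon$. Theorem 3.2, whose proof did not use the Isaacs condition, applies to the new data. Since $1-l_i^*=c/d_i$, equation (3.4) becomes

$$\operatorname{val}\,[f_i/d_i]=0,\qquad f_i=(Pw)_i-w_i+k_i-c\lambda .$$

Division by a function with values in $[c,c+1]$ preserves strict positivity and strict negativity of a sup inf. Hence $\operatorname{val}f_i=0$. So $(w,c\lambda)$ solves (3.1), whose solution is unique by Theorem 3.1. ■

When the controls are mixed actions, $d_i$ must be formed from the averaged transition probabilities. Each update then optimizes a ratio of bilinear functions. We make no claim that the corrected procedure is faster than the Jacobi procedure.

## IV. Conclusions

Under the hypotheses of [6], the Gauss-Seidel iterations for the discounted, boundary, optional stopping and ergodic problems converge geometrically, each by a short contraction argument. In the first three problems the limit is the value. In the ergodic problem the limit solves (3.4) and can differ from the value. Adding suitable self-transitions restores the correct limit and makes the additional condition (3.3) unnecessary.
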